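\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\lQ}{\ell_{\mathrm{Q}}}

\title{Quasi-posteriors in growing dimension:\\ normality and coverage up to the sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-posteriors allow Bayesian inference in generalized linear models when only a mean and a variance function are specified. For a fixed number $p$ of covariates, they are known to be asymptotically normal and calibrated. We establish both properties when $p$ grows with the sample size $n$, the design is deterministic, and the dispersion is estimated. Under four moments, the total variation distance between the quasi-posterior and its normal approximation is at most of order $(\sum_i h_i^2)^{1/2}$, up to a term due to the prior, where $h_1,\ldots,h_n$ are the leverages. The link need not be canonical and the log-quasi-likelihood need not be concave. When the leverages are of comparable size, convex credible sets of any prescribed shape have nominal limiting coverage as soon as $p=o(n^{1/2})$. This rests on a central limit theorem for the maximum quasi-likelihood estimator over all convex sets, which for generalized linear models was available when $p=o(n^{2/5})$. The threshold is sharp. In overdispersed Poisson regression, both normal approximations fail beyond it for every design with an intercept.
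\end{abstract}

\noindent\textbf{\textit{Keywords:}} Bernstein--von Mises theorem; Convex sets; Generalized Bayes; Leverage; Quasi-likelihood

\section{Introduction}

An analyst who fits a generalized linear model (\textsc{glm}) is often prepared to describe the mean and the variance of the response, but not its whole distribution. For independent responses $Y_1,\ldots,Y_n$ and fixed covariates $x_1,\ldots,x_n\in\R^p$, this amounts to the second-order assumptions
\begin{equation}\label{eq:model}
\E(Y_i)=\mu_i=g^{-1}(x_i^\top\beta_0),\qquad \mathrm{var}(Y_i)=\psi_0V(\mu_i).
\end{equation}
Combining a prior with the quasi-likelihood of \citet{wedderburn} gives a quasi-posterior. \citet{ard} showed that this is a coherent update in the sense of \citet{bissiri}. Building on \citet{miller}, they also proved that it converges in total variation to a normal distribution, and that convex credible sets have correct limiting coverage; see their Theorems 3 and 4. Both results keep $p$ fixed and give no rate, and the second takes $\psi_0$ as known. Regressions with many covariates, or with a factor having many levels, fall outside this theory. Quasi-posteriors have since been applied to variable selection \citep{hadj}. Our concern is joint inference on all the coefficients, without sparsity.

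For genuine likelihoods, normality of the posterior was first obtained when $p^3/n$ is small \citep{ghosal,spokoiny}. The closest result to ours is due to \citet{katsevich}, who bounded the total variation error for canonical \textsc{glm}s by $p/\sqrt n$ times a coefficient that depends on the model and the design. The coefficient is bounded for logistic regression with Gaussian covariates. For a one-way Poisson layout it is at least of order $\sqrt p$, and the requirement is again $p^3=o(n)$.

Coverage also depends on the sampling distribution of the estimator. For sums of independent vectors, \citet{fang} proved a central limit theorem over all convex sets when $p=o(n^{2/5})$, up to logarithms. \citet{choudhury} reached $p=o(n^{2/5})$ for the maximum likelihood estimator in a \textsc{glm}, and $p=o(n^{1/2})$ for Euclidean balls, under six moments and bounds on high moments of the design. The gap comes from the Gaussian surface area of convex sets, which can be of order $p^{1/4}$. \citet{ling} and \citet{zhilova} have recently removed this factor from Berry--Esseen bounds for sums. That does not settle the question for estimators. A standardized estimator can differ from its linear approximation by a vector of length $p/\sqrt n$. Treating this vector as an error costs $p^{1/4}\times p/\sqrt n$, which leads back to $n^{2/5}$.

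In this paper we close the gap, and we do so under \eqref{eq:model}, with no likelihood. Theorem~\ref{th:bvm} bounds the distance of the quasi-posterior from normality in terms of the leverages, for general link and variance functions. Theorem~\ref{th:clt} gives normality of the maximum quasi-likelihood estimator over all convex sets, and Theorem~\ref{th:cov} deduces correct coverage with estimated dispersion. For designs with comparable leverages, the growth condition in all three is $p^2/n\to0$. Propositions~\ref{pr:nec} and~\ref{pr:layout} show that it cannot be relaxed.

\section{Quasi-posteriors with a growing number of covariates}

\subsection{Background on quasi-posteriors}

Let $X$ be the $n\times p$ design matrix, assumed to have rank $p$, and write $m=g^{-1}$. The dimension, the design, $\beta_0$, the prior and the laws of the responses may change with $n$, whereas $g$, $V$ and $\psi_0$ do not. The log-quasi-likelihood and the quasi-posterior density are
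\[
\lQ(\beta;\psi)=\frac1\psi\sum_{i=1}^n\int_a^{m(x_i^\top\beta)}\frac{Y_i-v}{V(v)}\,\dd v,
\qquad
p_{\mathrm Q}(\beta\mid Y,\psi)\propto\pi(\beta)\exp\{\lQ(\beta;\psi)\}.
\]
Here $a$ is an immaterial constant and $\pi$ is a possibly improper prior density on a parameter space $B$. We denote the quasi-posterior distribution by $\Pi_\psi$ and the maximizer of $\lQ$ over $B$ by $\hb$. The expected information and the method of moments estimator of the dispersion are
\[
I_\psi(\beta)=\frac1\psi X^\top D(\beta)X,
\qquad
\hat\psi=\frac1{n-p}\sum_{i=1}^n\frac{\{Y_i-m(x_i^\top\hb)\}^2}{V\{m(x_i^\top\hb)\}},
\]
where $D(\beta)$ is diagonal with entries $d_i(\beta)=m'(x_i^\top\beta)^2/V\{m(x_i^\top\beta)\}$. We set $D=D(\beta_0)$ and $I_0=I_{\psi_0}(\beta_0)$.

\subsection{Leverages and regularity conditions}

The leverages $h_1,\ldots,h_n$ are the diagonal entries of $H=D^{1/2}X(X^\top DX)^{-1}X^\top D^{1/2}$. Define
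\[
\kappa=\sum_{i=1}^nh_i^2,\qquad h_*=\max_ih_i.
\]
Since the leverages sum to $p$, we have $p^2/n\le\kappa\le ph_*$. We call a sequence of designs balanced if $h_*=O(p/n)$, in which case these three quantities have the same order. Conditions on $h_*$ and $p$ go back to \citet{huber}.

\begin{condition}[Model]\label{c:model}
There is a fixed closed interval $\mathcal R\subseteq\R$ such that, on an open interval containing it, $m$ and $V\circ m$ are four times continuously differentiable, $m'\neq0$ and $V\circ m>0$. The true predictors $x_i^\top\beta_0$ lie in a fixed compact subset of the interior of $\mathcal R$. The parameter space is $B=\{\beta:x_i^\top\beta\in\mathcal R\text{ for all }i\}$. Either $\mathcal R$ is bounded, or $\lQ$ is almost surely concave on $B$.
\end{condition}

\begin{condition}[Prior]\label{c:prior}
There are $c_0>0$ and $\lambda=\lambda_n\to0$ such that
\[
\pi(\beta)\le\pi(\beta')\exp\big[\lambda\{1+\|I_0^{1/2}(\beta-\beta')\|\}\big]
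\]
for all $\beta,\beta'\in B$ with $\max_i|x_i^\top(\beta'-\beta_0)|\le c_0$.
\end{condition}

\begin{condition}[Moments]\label{c:mom}
The moments $\E(Y_i-\mu_i)^4$ are bounded uniformly in $i$ and $n$.
\end{condition}

Overdispersed Poisson and logistic regressions have concave $\lQ$, so for them one can take $B=\R^p$. The flat prior satisfies Condition~\ref{c:prior} with $\lambda=0$. If the smallest eigenvalue of $I_0$ is at least of order $n$, then independent Laplace or Student priors satisfy it with $\lambda=O\{(p/n)^{1/2}\}$, because their log-densities are $O(\sqrt p)$-Lipschitz. So do independent normal priors when $\|\beta_0\|^2=O(p)$, because the log-density is concave and its gradient at $\beta'$ is $O(\sqrt p)$. No condition requires the responses to have densities.

\section{Asymptotic properties}

Our first result concerns the shape of the quasi-posterior. All proofs are in Appendix~\ref{app}.

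\begin{theorem}\label{th:bvm}
Assume \eqref{eq:model} and Conditions~\ref{c:model} and~\ref{c:prior}. Let $\psi$ be a statistic that lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Suppose that either
\begin{enumerate}
\item[(i)] Condition~\ref{c:mom} holds and $\epsilon_n:=\kappa^{1/2}\to0$; or
\item[(ii)] $\epsilon_n:=(ph_*)^{1/2}\to0$.
\end{enumerate}
Then, with probability tending to one, $\hb$ exists and is unique and $\Pi_\psi$ is proper. Moreover,
\[
\tv\big[\Pi_\psi,\ \N_p\{\hb,I_\psi(\beta_0)^{-1}\}\big]=O_P(\epsilon_n+\lambda),
\]
and the same bound holds with $I_\psi(\hb)$ in place of $I_\psi(\beta_0)$. In case (i), $\hat\psi/\psi_0=1+O_P\{(p/n)^{1/2}\}$, and for $\psi=\hat\psi$ the bound also holds with $I_0$ in place of $I_\psi(\beta_0)$.
\end{theorem}

For a balanced design $\epsilon_n$ is of order $p/\sqrt n$, with no further coefficient depending on the design. By case (ii), this requires no moments beyond the two that appear in \eqref{eq:model}. For fixed $p$ the condition on the design is simply $h_*\to0$, so $n^{-1}I_0$ need not converge. The local part of the proof uses a logarithmic Sobolev inequality, as in \citet{kasprzak} and \citet{katsevich}. The global part shows that $\lQ$ has a concave majorant that coincides with it wherever all predictors are close to their true values.

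\begin{example}[Exponential variance function]
\citet{ard} treat heteroscedastic continuous data with the identity link and $V(\mu)=e^\mu$. Each observation contributes $\psi^{-1}(\eta-Y_i+1)e^{-\eta}$ to $\lQ$, where $\eta=x_i^\top\beta$, and this is not concave in $\eta$. Theorem~\ref{th:bvm} applies once the prior confines the predictors to a fixed bounded interval, however long.
\end{example}

\subsection{Frequentist coverage}

For count or binary data, the sampling distribution of $\hb$ is discrete and cannot approach a normal law in total variation. It does so over convex sets.

\begin{theorem}\label{th:clt}
Assume \eqref{eq:model} and Conditions~\ref{c:model} and~\ref{c:mom}. If $\kappa\to0$ and
\begin{equation}\label{eq:extra}
p\,h_*^2\log^4(2p)\to0,
\end{equation}
then, with $\gamma$ the standard normal law on $\R^p$ and the supremum over convex Borel sets,
\[
\sup_{\mathcal C}\big|\PP\{I_0^{1/2}(\hb-\beta_0)\in\mathcal C\}-\gamma(\mathcal C)\big|\to0.
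\]
\end{theorem}

Both requirements follow from $ph_*\to0$, and hence from $p^2/n\to0$ for balanced designs. The proof does not treat the nonlinear part of $\hb$ as an error. We add a little normal noise to the quasi-score and bound the density of the resulting root directly. A geometric argument then removes the noise.

\begin{theorem}\label{th:cov}
Assume \eqref{eq:model}, Conditions~\ref{c:model}--\ref{c:mom} and $\kappa\to0$. Let $\psi=\hat\psi$ or $\psi=\psi_0$. Let $S_n$ be credible sets with $\Pi_\psi(S_n)\to\rho\in(0,1)$ in probability. Suppose that, for some statistic $r_n$, either
\begin{enumerate}
\item[(a)] $S_n=\{\beta:p_{\mathrm Q}(\beta\mid Y,\psi)\ge r_n\}$ is a highest density region; or
\item[(b)] $S_n=\hb+\mathcal C_n(r_n)$, where $\{\mathcal C_n(r):r\in\R\}$ is a nonrandom increasing family of convex Borel sets, and \eqref{eq:extra} holds.
\end{enumerate}
Then $\PP(\beta_0\in S_n)\to\rho$.
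\end{theorem}

Case (b) includes balls around $\hb$ in any norm, one-sided bounds, and simultaneous bands for any number of contrasts. The shape is fixed in advance and the quasi-posterior chooses the size. The sets are not required to converge.

\subsection{Necessity of the growth condition}

The restriction $p^2/n\to0$ is needed even for the most regular designs.

\begin{proposition}\label{pr:nec}
Take $g=\log$, $V(\mu)=\mu$, $\mathcal R=\R$ and a flat prior, and assume \eqref{eq:model} and Conditions~\ref{c:model} and~\ref{c:mom}. Suppose that $X$ has a column of ones, that $\hb$ exists with probability tending to one, and that $\limsup p^2/n>0$. Then the conclusion of Theorem~\ref{th:clt} is false, and
\[
\tv\big[\Pi_{\psi_0},\ \N_p\{\hb,I_{\psi_0}(\hb)^{-1}\}\big]
\]
does not tend to zero in probability.
\end{proposition}

In this model, therefore, for every balanced sequence of designs with an intercept, each of the two normal approximations holds if and only if $p^2/n\to0$.

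\section{Illustration: counts in a one-way layout}

Consider $p$ groups of sizes $n_1,\ldots,n_p$, and let $\beta_j$ be the logarithm of the mean in group $j$. An observation in that group has leverage $1/n_j$, so $\kappa=\sum_j1/n_j$. With equal sizes, our results apply when $p^2=o(n)$. They also apply to some designs with $ph_*\to\infty$, for instance when one group has size about $p^{3/4}$ and the others have size $p^2$. The next result shows that $\kappa$ is the right measure of difficulty here, whether or not the groups are balanced.

\begin{proposition}\label{pr:layout}
Let the responses be Poisson with mean one, and take $V(\mu)=\mu$, $\psi=1$ and a flat prior. Suppose that $\min_jn_j\to\infty$ and $\kappa\to c^2$ with $0<c<\infty$. Then the upper credible bound of level $\rho$ for $\sum_j\beta_j$ has limiting coverage $\Phi\{\Phi^{-1}(\rho)-c\}<\rho$.
\end{proposition}

For example, with $p$ groups of $p$ observations each, a bound of nominal level $0.95$ has limiting coverage about $0.74$.

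\section{Discussion}

The sum of squared leverages can be estimated from any \textsc{glm} fit, and it indicates whether joint inferences from a quasi-posterior can be taken at face value. The threshold $n^{1/2}$ concerns statements that are uniform over sets. Particular sets can behave well for larger $p$. For instance, \citet{naumov} validate likelihood-ratio regions for $p=o(n^{2/3})$ in logistic regression with Gaussian covariates.

Our assumptions and those of earlier work are not nested. Condition~\ref{c:model} keeps the true predictors bounded, which \citet{katsevich} does not require. Because we work with triangular arrays, convergence is in probability, whereas the fixed-dimensional result of \citet{ard} is almost sure. We do not know whether \eqref{eq:extra} can be dropped for very unbalanced designs. It is not needed for Theorem~\ref{th:bvm} or for highest density regions.

\appendix
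\section{Proofs}\label{app}

Throughout, $C$ denotes constants that do not depend on $n$ or $i$, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm I$ is the $p\times p$ identity matrix. We use Pinsker's inequality without comment, as well as its consequence $\tv\{\gamma,\N_p(0,\Sigma^{-1})\}\le C\|\Sigma-\mathrm I\|_F$.

\subsection{Results from the literature}

\begin{enumerate}
\item[(R1)] Let $P$ have density proportional to $e^{-f}$ on a convex body, with $\nabla^2f\succeq\alpha\mathrm I$ and $\alpha>0$. Then $\mathrm{var}_P(F)\le\alpha^{-1}\E_P\|\nabla F\|^2$ and $\mathrm{KL}(Q\,\|\,P)\le(2\alpha)^{-1}\E_Q\|\nabla\log(\dd Q/\dd P)\|^2$ \citep{bakry,bobkov}.

\item[(R2)] If $P$ is a log-concave probability measure and $A$ is a symmetric convex body, then $1-P(2A)\le\{1-P(A)\}^{3/2}$ \citep{lovasz,guedon}.

\item[(R3)] Two log-concave probability measures at total variation distance at most $1/2$ have Cheeger constants that agree up to a universal factor \citep[Theorem 5.5]{milman}. In particular, suppose $P$ is log-concave and within $1/2$ of a normal law with covariance $\sigma^2\mathrm I$. Then every $1$-Lipschitz $F$ satisfies $P(|F-\E_PF|>x)\le Ce^{-x/(C\sigma)}$, with $C$ universal.

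\item[(R4)] If unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=\mathrm I$, then $\int_{\R^p}\prod_if_i(u_i^\top x)^{c_i}\dd x\le\prod_i(\int_\R f_i)^{c_i}$ for integrable $f_i\ge0$. This is the geometric Brascamp--Lieb inequality \citep{ball89}.

\item[(R5)] For a convex set in $\R^p$, the points within distance $r$ of its boundary have $\gamma$-measure at most $Cp^{1/4}r$, with $C$ universal \citep{ball93,raic}.

\item[(R6)] Let $\eps_i$ be independent with mean zero and variance one, and let $f_i$ be $1$-Lipschitz with $f_i(0)=0$. For any vectors $z_i$, symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{ledoux} give
\[
\E\sup_{\|v\|\le r}\Big|\sum_i\eps_if_i(z_i^\top v)\Big|^2\le16r^2\sum_i\|z_i\|^2.
\]
\end{enumerate}

\subsection{Local coordinates and preliminary lemmas}

Put $\eta_i=x_i^\top\beta_0$, $\tau_i=\{\psi_0/d_i(\beta_0)\}^{1/2}$ and $z_i=\tau_i^{-1}I_0^{-1/2}x_i$. The $\tau_i$ are bounded away from zero and infinity. We have $\sum_iz_iz_i^\top=\mathrm I$ and $z_i^\top z_j=H_{ij}$. Using also $|H_{ij}|\le(h_i+h_j)/2$, we obtain
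\begin{equation}\label{eq:bessel}
\Big\|\sum_ic_iz_i\Big\|^2\le\sum_ic_i^2,\qquad\sum_jH_{ij}^2=h_i,\qquad\sum_{i,j}|H_{ij}|^3\le\kappa
\end{equation}
for all real $c_i$. We work with $t=I_0^{1/2}(\beta-\beta_0)$. Let $\mathcal T$ be the image of $B$, regard $\pi$ as a function of $t$, and write $s_i=s_i(t)=z_i^\top t$. Thus $x_i^\top\beta=\eta_i+\tau_is_i$.

With $\vartheta=m'/(V\circ m)$, define $\eps_i=\tau_i\vartheta(\eta_i)(Y_i-\mu_i)/\psi_0$ and
\[
a_i(s)=\int_0^s\frac{\vartheta(\eta_i+\tau_ix)}{\vartheta(\eta_i)}\,\dd x,\qquad
b_i(s)=\frac{\tau_i}{\psi_0}\int_0^s\{m(\eta_i+\tau_ix)-\mu_i\}\vartheta(\eta_i+\tau_ix)\,\dd x.
\]
The $\eps_i$ are independent with mean zero and variance one, and
\[
L(t):=\lQ(\beta;\psi_0)-\lQ(\beta_0;\psi_0)=\sum_i\{\eps_ia_i(s_i)-b_i(s_i)\}.
\]
Moreover $a_i(0)=b_i(0)=b_i'(0)=0$ and $a_i'(0)=b_i''(0)=1$. Set
\[
U=\nabla L,\quad J=-\nabla^2L,\quad W=U(0)=\sum_i\eps_iz_i,\quad M=\sum_ia_i''(0)\eps_iz_iz_i^\top,\quad w_i=1+|\eps_i|.
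\]

Fix a compact interval $\mathcal R'$ inside the open interval of Condition~\ref{c:model}. We take it to be a neighbourhood of $\mathcal R$ if $\mathcal R$ is bounded, and otherwise a neighbourhood of the compact set containing the true predictors. There are $K,c_1>0$ such that, whenever $\eta_i+\tau_is\in\mathcal R'$, the first four derivatives of $a_i$ and $b_i$ are bounded by $K$ and $b_i(s)\ge c_1s^2$. The last bound holds because $m'$ and $\vartheta$ have the same constant sign and are bounded away from zero on $\mathcal R'$.

Fix $0<s_0\le\min\{1/(12K),c_1/(5K)\}$. We take it so small that every $\tau_is_0$ is less than $c_0$, less than the margin of the neighbourhood $\mathcal R'$, and less than the distance from the true predictors to the boundary of $\mathcal R$. Then
\[
\Omega=\{t:\max_i|s_i(t)|\le s_0\}
\]
is a symmetric convex body in the interior of $\mathcal T$.

\begin{lemma}\label{le:geom}
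Assume Condition~\ref{c:model} and $\kappa\to0$. Then $\|M\|_F=O_P(\kappa^{1/2})$. With probability tending to one, the following hold for all real $c_i$, all $t\in\Omega$ and all $t'\in\mathcal T$:
\begin{gather}
\Big\|\sum_iw_ic_iz_i\Big\|^2\le3\sum_iw_ic_i^2,\label{eq:wbessel}\\
J(t)\succeq\mathrm I/2,\qquad\|J(t)-\mathrm I\|_F^2\le C\Big\{\|M\|_F^2+\sum_iw_ih_is_i(t)^2\Big\},\label{eq:hess}\\
L(t')\le L(t)+U(t)^\top(t'-t).\label{eq:tangent}
\end{gather}
\end{lemma}

\begin{proof}
By independence, $\E\|M\|_F^2\le K^2\kappa$ and $\E\|\sum_i(w_i-\E w_i)z_iz_i^\top\|_F^2\le\kappa$. Since $\E w_i\le2$, with probability tending to one we have $\|M\|_F\le1/4$ and $\sum_iw_iz_iz_i^\top\preceq3\mathrm I$. The latter gives \eqref{eq:wbessel}, and also
\[
\Big\|\sum_iw_ic_iz_iz_i^\top\Big\|_F^2=\sum_{i,j}w_iw_jc_ic_jH_{ij}^2\le\sum_iw_ic_i^2\sum_jw_jH_{ij}^2\le3\sum_iw_ih_ic_i^2.
\]
On $\Omega$ we can write $J(t)=\mathrm I-M+\sum_iw_ic_iz_iz_i^\top$ with $|c_i|\le K|s_i|\le1/12$. This proves \eqref{eq:hess}.

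Inequality \eqref{eq:tangent} is immediate when $L$ is concave, so let $\mathcal R$ be bounded. Put $v=t'-t$ and $v_i=z_i^\top v$. For $f=a_i$ or $f=b_i$, the remainder $f(s+v_i)-f(s)-f'(s)v_i$ changes by at most $Ks_0v_i^2/2$ when $s$ moves from $s_i(t)$ to $0$. Hence
\[
L(t')-L(t)-U(t)^\top v\le(-c_1+3Ks_0/2)\|v\|^2+\sum_i\eps_i\{a_i(v_i)-v_i\}.
\]
Write $a_i(x)-x=a_i''(0)x^2/2+e_i(x)$, where $|e_i(x)|\le K|x|^3/6$, and set
\[
f_i(x)=e_i(x)\min\{1,(|x|/s_0-1)_+\}.
\]
Then $|e_i(x)-f_i(x)|\le Ks_0x^2/3$. Since $5Ks_0/2\le c_1/2$, we obtain
\begin{equation}\label{eq:rem}
L(t')-L(t)-U(t)^\top v\le\tfrac12(-c_1+\|M\|_F)\|v\|^2+\sum_i\eps_if_i(v_i).
\end{equation}
The $f_i$ are $C$-Lipschitz on their bounded domains, and we extend them by constants to $\R$. They vanish on $[-s_0,s_0]$, so when $\|v\|\le2^k$ only indices with $h_i>s_0^24^{-k}$ contribute to the last sum. Applying (R6) to each shell $2^{k-1}<\|v\|\le2^k$ gives
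\[
\E\sup_{v\ne0}\frac{|\sum_i\eps_if_i(v_i)|^2}{\|v\|^4}\le C\sum_{k\in\mathbb Z}4^{-k}\sum_{i:\,h_i>s_0^24^{-k}}h_i\le C\kappa.
\]
With probability tending to one, the right side of \eqref{eq:rem} is therefore nonpositive for every $v$.
\end{proof}

On the event of Lemma~\ref{le:geom}, the function
\[
\bar L(t')=\inf_{t\in\Omega}\{L(t)+U(t)^\top(t'-t)\}
\]
is finite and concave on $\R^p$, equals $L$ on $\Omega$, and dominates $L$ on $\mathcal T$. We also record a standard consequence of strong concavity. If $F$ is $L$ plus a linear function and $t^*$ maximizes $F$ over $\Omega$, then
\begin{equation}\label{eq:strong}
\|t^*-t\|\le2\|\nabla F(t)\|,\qquad0\le F(t^*)-F(t)\le\|\nabla F(t)\|^2\qquad(t\in\Omega).
\end{equation}

Let $\nu_1,\ldots,\nu_n$ be independent standard normal variables, independent of the data, and put $G=\sum_i\nu_iz_i$. The law of $G$ is $\gamma$.

\begin{lemma}\label{le:mom}
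Assume Conditions~\ref{c:model} and~\ref{c:mom} and $\kappa\to0$. Let $\delta\in[0,1]$ be nonrandom, and let $t=W+\delta^{1/2}G+r$ with $\|r\|=O_P(1)$. Then $\sum_i(1+\eps_i^4)s_i(t)^4=O_P(\kappa)$. For uniformly bounded nonrandom $c_i$, the sums
\[
\sum_ic_ih_is_i(t),\qquad\sum_ic_ih_i\eps_is_i(t),\qquad\sum_ic_is_i(t)^3
\]
are all $O_P(\kappa^{1/2})$.
\end{lemma}

\begin{proof}
Let $e_j=\eps_j+\delta^{1/2}\nu_j$ and $\bar s_i=\sum_jH_{ij}e_j$, so that $s_i=\bar s_i+z_i^\top r$. The variable $\bar s_i-h_i\eps_i$ is independent of $\eps_i$ and has fourth moment at most $Ch_i^2$. With $Q=\sum_i(1+\eps_i^4)h_i^2=O_P(\kappa)$,
\[
\sum_i(1+\eps_i^4)s_i^4\le27\Big\{\sum_i(1+\eps_i^4)(\bar s_i-h_i\eps_i)^4+Q^2+Q\|r\|^4\Big\}=O_P(\kappa).
\]
Replacing $s_i$ by $\bar s_i$ changes each of the three sums by $O_P(\kappa^{1/2})$. For the first two this follows from \eqref{eq:bessel}. For the third, the change is at most $C\|r\|\{\sum_i(s_i^4+\bar s_i^4)\}^{1/2}$.

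After the replacement, the first sum is centred with variance at most $C\kappa$. The second is $\sum_{i,j}c_ih_iH_{ij}\eps_ie_j$. Its diagonal part has absolute mean at most $C\kappa$, and the rest has second moment at most $C\sum_{i,j}h_i^2H_{ij}^2\le C\kappa$.

The third sum is $\sum_{j,k,l}T_{jkl}e_je_ke_l$, where $T_{jkl}=\sum_ic_iH_{ij}H_{ik}H_{il}$. By \eqref{eq:bessel}, each of
\[
\sum_{j,k,l}T_{jkl}^2=\sum_{i,i'}c_ic_{i'}H_{ii'}^3,\qquad
\sum_l\Big(\sum_jT_{jjl}\Big)^2=\Big\|\sum_ic_ih_iz_i\Big\|^2,\qquad
\sum_j|T_{jjj}|
\]
is at most $C\kappa$. Decompose the sum as
\[
\sum_{j,k,l\text{ distinct}}T_{jkl}e_je_ke_l+3\sum_{j\ne l}T_{jjl}(e_j^2-1-\delta)e_l+3(1+\delta)\sum_le_l\sum_{j\ne l}T_{jjl}+\sum_jT_{jjj}e_j^3.
\]
The first three terms have second moments at most $C\kappa$, and the last has absolute mean at most $C\kappa$.
\end{proof}

Let $\hat t$ maximize $L$ over $\Omega$, write $\hat s_i=s_i(\hat t)$, and define
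\[
\Delta^2=\|M\|_F^2+\sum_iw_ih_i\hat s_i^2+\sum_iw_ih_i^2.
\]
Note that $\Delta^2\ge\kappa$.

\begin{lemma}\label{le:max}
Assume Condition~\ref{c:model} and case (i) or (ii) of Theorem~\ref{th:bvm}. Then $\max_i|\hat s_i|=o_P(1)$ and $\Delta=O_P(\epsilon_n)$. With probability tending to one, $U(\hat t)=0$ and $\hat t$ is the unique maximizer of $L$ over $\mathcal T$, so that $\hat t=I_0^{1/2}(\hb-\beta_0)$. In case (i), $\|MW\|$, $\|U(W)\|$ and $\|\hat t-W\|$ are $O_P(\kappa^{1/2})$.
\end{lemma}

\begin{proof}
In case (ii), \eqref{eq:strong} gives $\|\hat t\|\le2\|W\|=O_P(p^{1/2})$. The first two claims follow from $\hat s_i^2\le h_*\|\hat t\|^2$ and $\sum_iw_ih_i\hat s_i^2\le3h_*\|\hat t\|^2$.

In case (i), Lemma~\ref{le:mom} shows that $W\in\Omega$ with probability tending to one. Since $\sum_is_i(W)z_i=W$, Taylor's formula gives $U(W)=MW+\sum_ic_iz_i$ with $|c_i|\le Kw_is_i(W)^2$. The last sum has norm $O_P(\kappa^{1/2})$ by \eqref{eq:bessel} and Lemma~\ref{le:mom}. Next,
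\[
MW=\sum_ia_i''(0)h_i\eps_i^2z_i+\sum_{i\ne j}a_i''(0)H_{ij}\eps_i\eps_jz_i.
\]
The two terms have mean squared norms at most $C\sum_ih_i^2$ and $C\sum_{i,j}h_iH_{ij}^2$, and both bounds equal $C\kappa$. Thus $\|U(W)\|=O_P(\kappa^{1/2})$, and \eqref{eq:strong} bounds $\|\hat t-W\|$. Lemma~\ref{le:mom} now yields $\sum_iw_i^2\hat s_i^4=O_P(\kappa)$. With the Cauchy--Schwarz inequality, this proves the first two claims.

In either case $\hat t$ is interior to $\Omega$ with probability tending to one. It is then a strict local maximizer, and so the unique global maximizer, of the concave majorant $\bar L$.
\end{proof}

Let $\mathcal E$ be the event on which \eqref{eq:wbessel}--\eqref{eq:tangent} hold and $\hat t\in\Omega/2$. Its probability tends to one. By Markov's inequality,
\begin{equation}\label{eq:gtail}
\PP(\sigma G\notin\Omega/4)\le C\sigma^4\kappa.
\end{equation}

\begin{lemma}\label{le:grad}
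Fix $\bar\sigma<\infty$, and let $\xi$ have the law $\N_p(0,\sigma^2\mathrm I)$ conditioned on $\Omega/2$. For large $n$, on $\mathcal E$, and for all $0<\sigma\le\bar\sigma$ and $u\in[0,1]$,
\[
\E_\xi\|U(\hat t+u\xi)+u\xi\|^2\le C\sigma^2\Delta^2.
\]
\end{lemma}

\begin{proof}
By symmetry $\E\xi=0$, and by \eqref{eq:gtail} we have $\E(z_i^\top\xi)^2\le2\sigma^2h_i$ for large $n$. The map $F(\xi)=U(\hat t+u\xi)+u\xi$ has Jacobian $u\{\mathrm I-J(\hat t+u\xi)\}$. Applying (R1) to each coordinate and then \eqref{eq:hess},
\[
\E_\xi\|F-\E_\xi F\|^2\le\sigma^2\E_\xi\|J(\hat t+u\xi)-\mathrm I\|_F^2\le C\sigma^2\Delta^2.
\]
To bound the mean, expand each $\eps_ia_i'-b_i'$ around $\hat s_i$. The constant terms add up to $U(\hat t)=0$ and the linear terms have mean zero. Hence $\E_\xi F=\sum_iw_ic_iz_i$ with $|c_i|\le K\sigma^2h_i$, and \eqref{eq:wbessel} gives $\|\E_\xi F\|^2\le C\sigma^4\Delta^2$.
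\end{proof}

\subsection{Proof of Theorem~\ref{th:bvm}}

Put $\omega=\psi_0/\psi$. We work on the part of $\mathcal E$ where $\omega$ and $1/\omega$ are bounded and $\Delta$ is below a small constant. Let $\hat\gamma=\N_p(\hat t,\omega^{-1}\mathrm I)$, and let $P$ have density proportional to $e^{\omega\bar L}$ on $\R^p$. This function is integrable because $\bar L$ is concave with a unique maximizer. Set $A=\hat t+\Omega/2\subseteq\Omega$ and $A'=\hat t+\Omega/4$, and let a subscript $A$ denote conditioning on $A$.

By \eqref{eq:hess}, (R1) and Lemma~\ref{le:grad} with $\sigma^2=1/\omega$,
\[
\mathrm{KL}(\hat\gamma_A\,\|\,P_A)\le\omega\,\E_\xi\|U(\hat t+\xi)+\xi\|^2\le C\Delta^2.
\]
Together with \eqref{eq:gtail}, this gives $\tv(P_A,\hat\gamma)\le C\Delta$ and $P_A(A')\ge1-C\Delta$. Write $x=P(A')>0$. Applying (R2) with the origin moved to $\hat t$,
\[
(1+C\Delta)x\ge P(A)\ge1-(1-x)^{3/2}\ge x+x(1-x)/2.
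\]
Thus $P(A^c)\le1-x\le C\Delta$, and $\tv(P,\hat\gamma)\le C\Delta$.

To include the prior, let $F(t')=\inf_{t\in\Omega}\{\log\pi(t)+\lambda\|t'-t\|\}$. This function is $\lambda$-Lipschitz and satisfies $F\le\log\pi$ on $\Omega$. By Condition~\ref{c:prior}, $\log\pi\le F+\lambda$ on $\mathcal T$. Rescale $\pi$ so that $\E_PF=0$. Then (R3) gives $\E_P|e^F-1|\le C\lambda$. The quasi-posterior has density with respect to $P$ proportional to
\[
f=\pi\,e^{\omega(L-\bar L)}1_{\mathcal T},\qquad\text{where}\qquad e^F1_A\le f\le e^{F+\lambda}.
\]
Consequently $\E_P|f-1|\le C(\lambda+\Delta)$. The quasi-posterior is therefore proper and within $C(\lambda+\Delta)$ of $\hat\gamma$, and Lemma~\ref{le:max} gives the stated rate.

For the estimated information, put $c_i=d_i(\hb)/d_i(\beta_0)-1=O(|\hat s_i|)$. Then
\[
\|I_0^{-1/2}I_{\psi_0}(\hb)I_0^{-1/2}-\mathrm I\|_F^2=\sum_{i,j}c_ic_jH_{ij}^2\le\sum_ih_ic_i^2\le C\Delta^2,
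\]
so the two normal approximations are within $C\Delta$ of each other.

Finally, consider case (i). The $i$th summand in $\hat\psi$ equals $\psi_0\eps_i^2+O\{(1+\eps_i^2)|\hat s_i|\}$. Since $\sum_i\hat s_i^2=\|\hat t\|^2=O_P(p)$, the errors add up to $O_P\{(np)^{1/2}\}$. Also $\sum_i\eps_i^2=n+O_P(n^{1/2})$. This proves the rate for $\hat\psi$. For $\psi=\hat\psi$ it follows that
\begin{equation}\label{eq:omega}
p^{1/2}|\omega-1|=O_P(p/n^{1/2})=O_P(\kappa^{1/2}),
\end{equation}
which bounds the effect of replacing $\omega^{-1}\mathrm I$ by $\mathrm I$. \qed

\subsection{Proof of Theorem~\ref{th:clt}}

Let $\eta=p^{1/2}h_*\log^2(2p)$, which tends to zero by \eqref{eq:extra}. Since $\log(1/h_*)\le\log(1/\eta)+C\log(2p)$, we have $p^{1/2}h_*\log(1/h_*)\log(2p)\to0$. We can therefore choose $\delta=\delta_n$ such that
\begin{equation}\label{eq:delta}
\frac{\delta}{h_*\log(1/h_*)}\to\infty,\qquad\delta\,p^{1/2}\log(2p)\to0.
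\end{equation}
Write $\phi_v$ for the density of $\N_p(0,v\mathrm I)$.

The first lemma combines two known devices. Expressing the density of a root through that of the estimating function, and then tilting, is classical in saddlepoint theory \citep{field,skovgaard}; see \citet{akatsevich} for saddlepoint approximations of sums when $p^2=o(n)$. The use of (R4) on a product of characteristic functions is due to \citet{ball89}; see also \citet{rudelson}.

\begin{lemma}\label{le:dens}
There are $s_*\in(0,s_0)$ and uniformly bounded nonrandom $c_i,c_i'$ such that, for large $n$ and every fixed $t$ with $\max_i|s_i|\le s_*$,
\[
q(t):=\E\big[\phi_\delta\{U(t)\}\,1\{\max_i|\eps_is_i|\le1\}\big]\le\phi_{1+\delta}(t)\,e^{R(t)},
\]
where $R(t)=\sum_ic_is_i^3+\sum_ic_i'h_is_i+C\sum_is_i^4+C\kappa$.
\end{lemma}

\begin{proof}
We may discard indices with $z_i=0$. Put
\[
\zeta_i=a_i'(s_i)\eps_i-b_i'(s_i)+\delta^{1/2}\nu_i,\qquad\theta_i=\frac{s_i}{1+\delta},\qquad Z_i=\E\big(e^{\theta_i\zeta_i};\,|\eps_is_i|\le1\big).
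\]
Then $q(t)$ is the value at the origin of the continuous density of $\sum_i\zeta_iz_i$ restricted to the event $\max_i|\eps_is_i|\le1$. Reweight the law of each pair $(\eps_i,\nu_i)$ by $Z_i^{-1}e^{\theta_i\zeta_i}1\{|\eps_is_i|\le1\}$, and let $f$ be the density of $\sum_i\zeta_iz_i$ under the new law. The exponent $\sum_i\theta_i\zeta_i=t^\top\sum_i\zeta_iz_i/(1+\delta)$ vanishes when $\sum_i\zeta_iz_i=0$. Hence
\begin{equation}\label{eq:tilt}
q(t)=f(0)\prod_iZ_i.
\end{equation}
Under the new law all the $\eps_i$ and $\nu_i$ are still independent, and $\nu_i$ is still normal with variance one.

We next expand the tilted moments. For $0\le k\le4$ we have $\E(|\eps_i|^k;|\eps_is_i|>1)\le C|s_i|^{4-k}$. Let $y=\theta_ia_i'(s_i)$, so that $|y\eps_i|\le2$ when $|\eps_is_i|\le1$. Then the quantities $E_k=\E(\eps_i^ke^{y\eps_i};|\eps_is_i|\le1)$ satisfy
\[
E_0=1+\frac{y^2}2+\frac{y^3}6\E\eps_i^3+O(s_i^4),\quad E_1=O(|s_i|),\quad E_2=1+y\,\E\eps_i^3+O(s_i^2),\quad E_4\le C.
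\]
Now $\log Z_i=-\theta_ib_i'(s_i)+\delta\theta_i^2/2+\log E_0$. Let $\sigma_i^2$ be the variance of $\zeta_i$ under the new law. Expanding $a_i'$ and $b_i'$ at zero gives
\begin{equation}\label{eq:expand}
\log Z_i=-\frac{s_i^2}{2(1+\delta)}+c_is_i^3+O(s_i^4),\qquad
\log\sigma_i=\tfrac12\log(1+\delta)-c_i's_i+O(s_i^2),
\end{equation}
with bounded coefficients that do not depend on $t$. If $s_*$ is small enough, then $1/2\le\sigma_i^2\le3$ and the tilted fourth moments of the $\zeta_i$ are bounded.

Let $\chi_i$ be the characteristic function of $\zeta_i$ under the new law. Fourier inversion and (R4), with unit vectors $h_i^{-1/2}z_i$ and weights $h_i$, give
\begin{equation}\label{eq:bl}
f(0)\le(2\pi)^{-p}\int\prod_i|\chi_i(z_i^\top x)|\,\dd x\le(2\pi)^{-p}\prod_i\Big\{\int_\R|\chi_i(h_i^{1/2}v)|^{1/h_i}\,\dd v\Big\}^{h_i}.
\end{equation}
Applying $\cos x\le1-x^2/2+x^4/24$ to the difference of two independent copies of $\zeta_i$ yields $|\chi_i(u)|\le\exp(-\sigma_i^2u^2/2+C_1u^4)$ for a constant $C_1$. Fix $u_0>0$ with $C_1u_0^2\le1/8$. The range $|v|\le u_0h_i^{-1/2}$ contributes to the last integral in \eqref{eq:bl} at most
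\[
\int_\R e^{-\sigma_i^2v^2/2}\big(1+C_1h_iv^4e^{v^2/8}\big)\,\dd v\le(2\pi)^{1/2}\sigma_i^{-1}+Ch_i.
\]
On the remaining range we use $|\chi_i(u)|\le e^{-\delta u^2/2}$. Its contribution is at most
\[
\frac{2h_i^{1/2}}{\delta u_0}\exp\Big(-\frac{\delta u_0^2}{2h_i}\Big).
\]
By \eqref{eq:delta}, $\delta/\{h_i\log(1/h_i)\}\to\infty$ uniformly in $i$, so this is at most $h_i$ for large $n$. Therefore $f(0)\le(2\pi)^{-p/2}e^{C\kappa}\prod_i\sigma_i^{-h_i}$. Insert this bound and \eqref{eq:expand} into \eqref{eq:tilt}, and use $\sum_is_i^2=\|t\|^2$ and $2h_is_i^2\le h_i^2+s_i^4$.
\end{proof}

The second lemma removes the added noise. The noise has length about $(\delta p)^{1/2}$, which may diverge, so (R5) alone is not enough.

\begin{lemma}\label{le:desmooth}
Let $T$, $\tilde T$ and $G$ be random vectors in $\R^p$, with $G\sim\gamma$ independent of $T$, and let $\sigma>0$ satisfy $\sigma^2p^{1/2}\log(2p)\to0$. Suppose that $\|\tilde T-T-\sigma G\|=O_P(\sigma)$ and that the total variation distance between the law of $\tilde T$ and $\gamma$ tends to zero. Then $\PP(T\in\mathcal C)-\gamma(\mathcal C)\to0$ uniformly over convex Borel sets $\mathcal C$.
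\end{lemma}

\begin{proof}
Choose $r\to\infty$ so slowly that $r\sigma p^{1/4}\to0$. With probability tending to one,
\begin{equation}\label{eq:close}
\|\tilde T-T-\sigma G\|\le r\sigma/2.
\end{equation}
Fix a nonempty convex $\mathcal C$. All $o(1)$ terms below are uniform in $\mathcal C$.

\emph{Lower bound.} Let $\mathcal C'$ be the set of centres of closed balls of radius $r\sigma$ contained in $\mathcal C$. If $x\notin\mathcal C$, a separating hyperplane shows that $x+\sigma G$ comes within $r\sigma/2$ of $\mathcal C'$ with probability at most $\Phi(-r/2)$. By \eqref{eq:close} and (R5),
\[
\PP(T\in\mathcal C)\ge\PP(\tilde T\in\mathcal C')-o(1)\ge\gamma(\mathcal C)-o(1).
\]

\emph{Upper bound.} Let $f(x)=\mathrm{dist}(x,\mathcal C)/\sigma$ and $f_k(x)=\E f(x+k\sigma G)$. These functions are convex and $\sigma^{-1}$-Lipschitz, and $f_k\ge f$ by Jensen's inequality. For $x\in\mathcal C$ we have $f(x)=0$, and consequently
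\[
f_1(x)\le p^{1/2},\qquad\E f_6(x+\sigma G)\ge f_6(x)\ge6f_1(x).
\]
Let $\mathcal Y$ consist of those numbers among $r,2r,4r,\ldots$ that do not exceed $p^{1/2}$, and define
\[
A=\{f\le2r\}\cup\bigcup_{y\in\mathcal Y}A_y,\qquad A_y=\{f\le3y,\ f_6\ge5y\}.
\]

We first show that $T\in\mathcal C$ forces $\tilde T\in A$, outside an event of vanishing probability. Let $x\in\mathcal C$. By the Gaussian Poincar\'e inequality, $f(x+\sigma G)$ and $f_6(x+\sigma G)$ have variance at most one. If $f_1(x)<r$, then $f(x+\sigma G)\le3r/2$ with probability at least $1-4/r^2$. Otherwise $y\le f_1(x)<2y$ for some $y\in\mathcal Y$. In that case, $f(x+\sigma G)\le5y/2$ and $f_6(x+\sigma G)\ge11y/2$ with probability at least $1-8/r^2$. In view of \eqref{eq:close},
\[
\PP(T\in\mathcal C)\le\PP(\tilde T\in A)+o(1)\le\gamma(A)+o(1).
\]

It remains to bound $\gamma(A)$. By (R5), $\gamma(f\le2r)\le\gamma(\mathcal C)+o(1)$. Let $\Lambda$ be zero below $3y$, one above $5y$, and linear in between. Let $Z\sim\gamma$ be independent of $G$. Given $Z$, the variable $f(Z+6\sigma G)$ has mean $f_6(Z)$ and standard deviation at most $6$. Since $f_6\ge f$,
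\begin{align*}
\gamma(A_y)&\le\E\big[\Lambda\{f_6(Z)\}-\Lambda\{f(Z)\}\big]\\
&\le\E\big[\Lambda\{f(Z+6\sigma G)\}-\Lambda\{f(Z)\}\big]+3/y\ \le\ C\sigma^2p^{1/2}+3/y.
\end{align*}
The last step compares $\N_p\{0,(1+36\sigma^2)\mathrm I\}$ with $\gamma$ in total variation. Summing over $y\in\mathcal Y$ gives at most $C\sigma^2p^{1/2}\log(2p)+6/r$, which tends to zero.
\end{proof}

We can now prove the theorem. Let $\tilde t$ maximize $L(t)+\delta^{1/2}G^\top t$ over $\Omega$. On $\mathcal E\cap\{\delta^{1/2}G\in\Omega/2\}$, inequality \eqref{eq:strong} and Lemma~\ref{le:grad} give
\begin{equation}\label{eq:couple}
\|\tilde t-\hat t-\delta^{1/2}G\|\le2\|U(\hat t+\delta^{1/2}G)+\delta^{1/2}G\|=O_P\{(\delta\kappa)^{1/2}\}.
\end{equation}
By Lemma~\ref{le:max}, Lemma~\ref{le:mom} applies to $\tilde t$. Moreover, for $t\in\Omega$,
\[
\mathrm{tr}\{J(t)-\mathrm I\}=\sum_ih_i\{b_i'''(0)s_i-a_i''(0)\eps_i-a_i'''(0)\eps_is_i\}+O\Big(\sum_iw_ih_is_i^2\Big).
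\]
The sum $\sum_ih_ia_i''(0)\eps_i$ is centred with variance at most $C\kappa$. At $t=\tilde t$, the other terms are $O_P(\kappa^{1/2})$ by Lemma~\ref{le:mom}. Since $\log\det J\le\mathrm{tr}(J-\mathrm I)$, with probability tending to one $\mathcal E$ occurs and $t=\tilde t$ satisfies
\begin{equation}\label{eq:typ}
\max_i|s_i|\le s_*,\qquad\max_i|\eps_is_i|\le1,\qquad R(t)\le\kappa^{1/4},\qquad\log\det J(t)\le\kappa^{1/4}.
\end{equation}

Given data in $\mathcal E$, the map $-U$ is injective on $\Omega$ with Jacobian $J$. An interior point $t$ equals $\tilde t$ exactly when $\delta^{1/2}G=-U(t)$. The conditional density of $\tilde t$ on the interior of $\Omega$ is therefore $\phi_\delta\{U(t)\}\det J(t)$. By Tonelli's theorem and Lemma~\ref{le:dens}, uniformly over Borel sets $A$,
\begin{align*}
\PP(\tilde t\in A)&\le\int_A\E\big[1_{\mathcal E}\,1\{\eqref{eq:typ}\text{ holds at }t\}\,\phi_\delta\{U(t)\}\det J(t)\big]\,\dd t+o(1)\\
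&\le e^{2\kappa^{1/4}}\int_A\phi_{1+\delta}(t)\,\dd t+o(1)\ \le\ \gamma(A)+o(1),
\end{align*}
where the last step uses $\delta p^{1/2}\to0$. Applying this to complements as well, we see that the law of $\tilde t$ approaches $\gamma$ in total variation. By \eqref{eq:delta} and \eqref{eq:couple}, Lemma~\ref{le:desmooth} applies with $T=\hat t$, $\tilde T=\tilde t$ and $\sigma=\delta^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{th:cov}}

\emph{Case (b).} Put $\mathcal D(r)=I_0^{1/2}\mathcal C_n(r)$. By Theorem~\ref{th:bvm}, $\gamma\{\mathcal D(r_n)\}\to\rho$ in probability. Fix $\eta>0$. Let $\mathcal D^-$ and $\mathcal D^+$ be the intersection and the union of the sets $\mathcal D(r)$ whose $\gamma$-measure is within $\eta$ of $\rho$; such sets exist for large $n$. As the family is nested, $\mathcal D^\pm$ are nonrandom convex Borel sets with measure within $\eta$ of $\rho$. With probability tending to one, $\mathcal D^-\subseteq\mathcal D(r_n)\subseteq\mathcal D^+$. Since $\beta_0\in S_n$ means $-\hat t\in\mathcal D(r_n)$, Theorem~\ref{th:clt} shows that the coverage is within $\eta+o(1)$ of $\rho$.

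\emph{Case (a).} Let $F_p$ be the distribution function of $\chi_p^2$. The laws of $(\chi_p^2-p)/p^{1/2}$ are continuous and have a continuous limit. Hence errors of size $o_P(p^{1/2})$ do not affect uniform approximation by $F_p$. In local coordinates $S_n=\{\Psi\le r_n'\}$ for a statistic $r_n'$, where
\[
\Psi(t)=2\omega\{L(\hat t)-L(t)\}+2\log\{\pi(\hat t)/\pi(t)\}.
\]
On $\Omega$ the last term is at most $2\lambda(1+\|t-\hat t\|)$ in absolute value.

We first find the quasi-posterior law of $\Psi$. Let $\xi$ be as in Lemma~\ref{le:grad}, with $\sigma^2=1/\omega$. By Theorem~\ref{th:bvm} and \eqref{eq:gtail}, the law of $\hat t+\xi$ is within $o_P(1)$ of the quasi-posterior. Also,
\[
L(\hat t)-L(\hat t+\xi)-\tfrac12\|\xi\|^2=-\int_0^1\xi^\top\{U(\hat t+u\xi)+u\xi\}\,\dd u,
\]
and by Lemma~\ref{le:grad} the right side has absolute mean at most $Cp^{1/2}\Delta$. So $\Psi(\hat t+\xi)=\omega\|\xi\|^2+o_P(p^{1/2})$, which gives $\sup_x|\Pi_\psi(\Psi\le x)-F_p(x)|=o_P(1)$. In particular, $F_p(r_n')\to\rho$ in probability.

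We next find the sampling law of $\Psi(0)$. By \eqref{eq:strong} and Lemma~\ref{le:max}, $L(\hat t)-L(W)=O_P(\kappa)$. By Taylor's formula and Lemmas~\ref{le:mom} and~\ref{le:max},
\[
\big|L(W)-\tfrac12\|W\|^2\big|\le\tfrac12\|W\|\,\|MW\|+C\|W\|\Big\{\sum_iw_i^2s_i(W)^4\Big\}^{1/2}=o_P(p^{1/2}).
\]
With \eqref{eq:omega}, this shows that $\Psi(0)=\|W\|^2+o_P(p^{1/2})$.

Now $\|W\|^2=p+\sum_{i\ne j}H_{ij}\eps_i\eps_j+O_P(\kappa^{1/2})$, and the same holds for $\|G\|^2$ with $\nu_i$ in place of $\eps_i$. We follow Lindeberg's method and replace the $\eps_i$ by the $\nu_i$ one at a time. At each step the double sum is affine in the variable being replaced, with an independent slope whose third absolute moment is at most $Ch_i^{3/2}$. Take any test function with bounded third derivative, applied to the double sum divided by $p^{1/2}$. Its expectation changes in total by at most $Cp^{-3/2}\sum_ih_i^{3/2}\le Ch_*^{1/2}$, which tends to zero. Hence $\sup_x|\PP\{\Psi(0)\le x\}-F_p(x)|\to0$, and $\PP\{\Psi(0)\le r_n'\}\to\rho$. \qed

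\subsection{Proof of Proposition~\ref{pr:nec}}

Pass to a subsequence along which $p\ge cn^{1/2}$ for some $c>0$. The function $\Gamma(\beta)=\sum_i\exp(x_i^\top\beta)$ is convex. For $b\in\R^p$ and $v\sim\N_p\{0,I_{\psi_0}(b)^{-1}\}$, define
\[
Z_\pm=\frac{\Gamma(b\pm v)-\Gamma(b)}{\{\psi_0\Gamma(b)\}^{1/2}}.
\]
These two variables have the same law. From $e^x+e^{-x}-2\ge x^2$ we get
\[
Z_++Z_-\ge\{\psi_0/\Gamma(b)\}^{1/2}\,v^\top I_{\psi_0}(b)v,
\]
and the quadratic form has the $\chi^2_p$ distribution. If $\Gamma(b)\le Cn$, the sum therefore exceeds a positive constant with probability tending to one. Two standard normal variables cannot have an almost surely positive sum. By tightness, it follows that for large $n$ the Kolmogorov distance between $Z_+$ and $\N(0,1)$ is bounded away from zero, uniformly over $b$ with $\Gamma(b)\le Cn$.

The quasi-score equation for the intercept reads $\Gamma(\hb)=\sum_iY_i$. By Lyapunov's theorem, $\{\Gamma(\hb)-\Gamma(\beta_0)\}/\{\psi_0\Gamma(\beta_0)\}^{1/2}$ is asymptotically standard normal. Taking $b=\beta_0$, we see that the convex sublevel sets of $\Gamma$ separate the law of $\hb$ from $\N_p(\beta_0,I_0^{-1})$.

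Under the quasi-posterior, change variables from the intercept to $\Gamma(\beta)$, holding the other coefficients fixed. This shows that $\Gamma(\beta)/\psi_0$ is exactly gamma distributed, with unit scale and shape $\Gamma(\hb)/\psi_0$. The shape is of order $n$ in probability, so $\{\Gamma(\beta)-\Gamma(\hb)\}/\{\psi_0\Gamma(\hb)\}^{1/2}$ is asymptotically standard normal. Taking $b=\hb$ gives the second claim. \qed

\subsection{Proof of Proposition~\ref{pr:layout}}

Let $N_j$ be the total count in group $j$ and put $u_j=N_j/n_j-1$. Then $\E u_j^2=1/n_j$ and $\sum_j\E u_j^4\le C\kappa/\min_jn_j\to0$. It follows that $\sum_ju_j$ converges in law to $\N(0,c^2)$. It also follows that $\max_j|u_j|\to0$ and $\sum_ju_j^2\to c^2$ in probability. Hence $\sum_j\hb_j=\sum_j\log(1+u_j)$ converges in law to $\N(-c^2/2,c^2)$.

Under the quasi-posterior, the variables $n_je^{\beta_j}$ are independent and gamma distributed with shapes $N_j$ and unit scale. By the standard expansions of the polygamma functions, $\beta_j-\hb_j$ has mean $-1/(2N_j)+O(N_j^{-2})$, variance $1/N_j+O(N_j^{-2})$, and fourth central moment $O(N_j^{-2})$. By Lyapunov's theorem, the quasi-posterior law of $\sum_j(\beta_j-\hb_j)$ converges in probability to $\N(-c^2/2,c^2)$. The upper credible bound is thus $\sum_j\hb_j-c^2/2+c\,\Phi^{-1}(\rho)+o_P(1)$. It exceeds the true value zero with limiting probability $\Phi\{\Phi^{-1}(\rho)-c\}$. \qed

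\end{document}
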